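# Optimal consumption and investment with bounded downside risk: which limits make a logarithmic investor scale down

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with logarithmic utility may use any adapted strategy, but must keep a downside risk measure of wealth below a bound at every date. We determine when the optimal response is to multiply the unconstrained strategy by coefficients in $[0,1]$. Risk is measured through a law-invariant, monotone, positively homogeneous functional with mild continuity properties; convexity is not assumed. The markets are complete and Brownian, with a bounded Sharpe ratio that depends on time and, in a Lipschitz way, on the logarithm of the growth-optimal wealth. The scaling rule holds in all these markets, for all horizons and bounds, if and only if the functional respects second-order stochastic dominance of log-wealth. The only cash-additive functional with this property is the worst case. For Value-at-Risk and Expected Shortfall the rule fails in every Black–Scholes market with constant nonzero Sharpe ratio, as soon as the bound excludes the unconstrained optimum.

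## 1 Introduction

A basic question about any risk limit is what an optimizing investor does in response to it. Limits on the Value-at-Risk (VaR) or the Expected Shortfall (ES) are meant to reduce risky positions. An investor who trades dynamically can also meet them by moving risk between states of the market, and may then hold a larger position in some states than without any limit.

Klüppelberg and Pergamenchtchikov [11], building on Emmer, Klüppelberg and Korn [9], study a logarithmic investor whose VaR or ES is bounded at all dates in $[0,T]$. They optimize over deterministic strategies. Under conditions on the parameters, the optimal portfolio is the unconstrained one times a multiplier between zero and one, and this scaling rule is their main recommendation. Cuoco, He and Isaenko [7] and Pirvu and Žitković [14] also find reduced positions when risk is computed as if the current portfolio were frozen.

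The picture changes when strategies are adapted and risk is computed from the true law of wealth. Basak and Shapiro [1] showed that a VaR limit at the terminal date can raise the exposure. Their remedy uses state prices, so it is not a function of the law of wealth. Particular limits have since been treated at finitely many dates [6, 12], and for the terminal log-return by Wei and Xu [16]. A sure floor at all dates is treated in [8].

The aim of this paper is to find all law-based limits for which the scaling rule is correct, with adapted strategies and with the limit in force at every date. We work with the Markov markets of Definition 2.1, which include those with bounded deterministic market price of risk, and with the downside functionals of Definition 2.3. The answer (Theorem 3.1) is the following.

*The scaling rule holds in every Markov market, for every horizon and bound, exactly when the functional respects second-order stochastic dominance of log-wealth.*

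This excludes every cash-additive downside functional except the worst case. For VaR and ES we show that the failure already occurs in the standard Black–Scholes market, whenever the limit binds. The least restrictive way to enforce either limit and keep the rule is to bound the Expected Shortfall of log-wealth.

Sufficiency rests on a result that involves no risk measure. In a Markov market every admissible strategy is dominated, in utility and in the law of log-wealth at all dates simultaneously, by a single scaled strategy (Theorem 3.2). For one terminal utility and deterministic coefficients, the related comparison of exposures is due to Xia [17]. For necessity we deform the market and show that the utility lost to the limit cannot increase along the deformation.

Several ingredients are known. Risk measures consistent with second-order dominance were studied by Mao and Wang [13], and the passage to log-returns by Bellini, Laeven and Rosazza Gianin [3]. The link between fund separation and options on the growth-optimal portfolio is due to Schachermayer, Sîrbu and Taflin [15]. Lemma 4.1 is a version of the hedging bounds of Bergman, Grundy and Wiener [4]. Our test markets use Bass's construction [2], and the deformation follows the nearest-point idea in Bony's invariance theorem [5].

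Section 2 sets up the model and Section 3 states the results. The proofs are in Section 4, with two technical lemmas left to the Appendix.

## 2 Formulating the problem

### 2.1 The model and first results

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. The market has a bond with bounded deterministic rate $r_t$, and $d$ stocks with progressively measurable drift $\mu_t$ and invertible volatility matrix $\sigma_t$. All amounts are expressed in units of the bond, which changes logarithmic utility only by a constant. Put $\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1)$. The growth-optimal wealth is
$$
N_t=\exp\Big(\int_0^t\theta_u'\,dW_u+\frac12\int_0^t|\theta_u|^2du\Big).
$$

**Definition 2.1.** The market is *Markov* if $|\theta_t|=\vartheta(t,\ln N_t)$, where $\vartheta\ge0$ is bounded, Borel, and Lipschitz in its second argument uniformly in $t$.

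All markets below are Markov. A control $\nu=(y,v)$ is a progressively measurable process in $\mathbb R^d\times(0,\infty)$ with $\int_0^T(|y_t|^2+v_t)\,dt<\infty$ a.s. Here $y_t$ is $\sigma_t'$ times the vector of wealth fractions held in the stocks, and $v_t$ is the consumption rate. The wealth $X=X^\nu$ solves
$$
dX_t=X_t(y_t'\theta_t-v_t)\,dt+X_t\,y_t'\,dW_t,\qquad X_0=x>0 .
$$
The objective is
$$
J(\nu)=\mathbf E\Big(\int_0^T\ln(v_tX_t)\,dt+\ln X_T\Big).
$$
As in [11], $\nu$ is *admissible* if the negative parts of these logarithms are integrable. We write $\mathcal V$ for the set of admissible controls.

The ratio $k=X/N$ satisfies
$$
dk_t=k_t\big((y_t-\theta_t)'dW_t-v_t\,dt\big).\tag{2.1}
$$
Hence $M_t=k_t+\int_0^tv_uk_u\,du$ is a positive supermartingale. If $y$ is bounded, $M$ is a square integrable martingale, and the $L^2$ norms of $M_T$ and $X_t$ are bounded in terms of $x$, $T$ and the bounds on $y$ and $\theta$.

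Let $\nu\in\mathcal V$. Jensen's inequality gives $\mathbf E\ln k_\tau\ge\mathbf E\ln k_T>-\infty$ for all stopping times $\tau\le T$. Localizing in (2.1), we get $\mathbf E\int_0^T(|y_t|^2+v_t)\,dt<\infty$. So every $\ln X_t$ is integrable and, with $\omega(t)=T-t+1$,
$$
J(\nu)=(T+1)\ln x+\mathbf E\int_0^T\Big(\omega(t)\big(y_t'\theta_t-\tfrac12|y_t|^2-v_t\big)+\ln v_t\Big)dt.\tag{2.2}
$$
This is strictly concave in $\nu$. Its maximizer is the *unconstrained optimum* $\nu^0=(\theta,1/\omega)$, with wealth $X^0$.

**Definition 2.2.** An admissible control is *scaled* if $y_t=f_t\theta_t$ and $v_t=g_t/\omega(t)$ for progressively measurable processes $f,g$ with values in $[0,1]$.

### 2.2 Downside functionals

We write $q_X$ for the quantile function of $X$.

**Definition 2.3.** A *downside functional* assigns to each strictly positive random variable $X$ a number $\rho(X)\in[0,\infty]$ that depends only on its law, such that:

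- **(A1)** $\rho(X)\le\rho(Y)$ if $X\le Y$, $\rho(aX)=a\rho(X)$ for $a>0$, and $\rho(1)=1$.
- **(A2)** $\rho(X\wedge n)\to\rho(X)$ as $n\to\infty$.
- **(A3)** $\limsup\rho(X_n)\le\rho(X)$ if $X_n\to X$ in law and $\sup_n\mathbf EX_n^2<\infty$.

The risk at date $t$ is $x-\rho(X_t)$. For $0<\alpha<1$, the VaR and the ES correspond to
$$
\rho_V(X)=\sup\{z:\mathbf P(X<z)\le\alpha\},\qquad
\rho_E(X)=\frac1\alpha\int_0^\alpha q_X(p)\,dp .
$$
For deterministic controls and coefficients these agree with the definitions in [11]. We shall also use the *geometric Expected Shortfall*, given by
$$
\rho_G(X)=\exp\Big(\frac1\alpha\int_0^\alpha\ln q_X(p)\,dp\Big).
$$
These three functionals and the essential infimum satisfy (A1)–(A3), by the portmanteau theorem and Fatou's lemma.

For $X,Y$ with integrable logarithms, write $X\succeq Y$ if $\mathbf Eu(\ln X)\ge\mathbf Eu(\ln Y)$ for all nondecreasing concave $u$. It suffices to test the class $\mathcal U$ of such functions that are $C^1$ with bounded derivative. An equivalent condition [10, Section 2.4] is
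$$
\int_0^p\ln q_X(s)\,ds\ \ge\ \int_0^p\ln q_Y(s)\,ds,\qquad 0<p\le1.\tag{2.3}
$$

**Definition 2.4.** The functional $\rho$ is *log-consistent* if $X\succeq Y$ implies $\rho(X)\ge\rho(Y)$.

## 3 Optimization with constraints: main results

### 3.1 General downside constraints

For $0<\zeta<1$ we consider the problem
$$
\sup_{\nu\in\mathcal V}J(\nu)\quad\text{subject to}\quad x-\rho(X_t^\nu)\le\zeta x\ \text{ for all }0\le t\le T.\tag{3.1}
$$
Admissible controls that satisfy the constraint are called *feasible*. One example is $y=0$ with a small constant $v$.

**Theorem 3.1.** *For a downside functional $\rho$ the following are equivalent.*

*(i) $\rho$ is log-consistent.*

*(ii) In every Markov market and for all $T,x,\zeta$, problem (3.1) has a solution, and every solution is scaled.*

*(iii) In every Markov market and for all $T,x,\zeta$, the additional restriction $|y_t|\le|\theta_t|$ does not lower the supremum in (3.1).*

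*If these conditions hold and $\rho((X+Y)/2)\ge\min(\rho(X),\rho(Y))$ for all $X,Y$, the solution is unique.*

Thus, if $\rho$ is not log-consistent, there are a market, a horizon and a bound for which every nearly optimal portfolio is sometimes more volatile than the unconstrained one. The positive part of the theorem comes from the next result.

**Theorem 3.2.** *In a Markov market, for every $\nu\in\mathcal V$ there is a scaled control $\hat\nu$ such that*
$$
J(\hat\nu)\ge J(\nu)\qquad\text{and}\qquad X^{\hat\nu}_t\succeq X^\nu_t\ \text{ for all }0\le t\le T .
$$
*If $\nu$ is not scaled, $\hat\nu$ can be chosen with $J(\hat\nu)>J(\nu)$.*

Call $\rho$ *cash additive* if $\rho(X+m)=\rho(X)+m$ for constants $m>0$. This holds for the functionals behind VaR, ES, distortion risk measures and coherent risk measures.

**Corollary 3.3.** *The only cash-additive downside functional that satisfies the conditions of Theorem 3.1 is $\rho(X)=\operatorname{ess\,inf}X$.*

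### 3.2 Value-at-Risk and Expected Shortfall constraints

The market that refutes (iii) is in general built from $\rho$. For VaR and ES no special market is needed.

**Theorem 3.4.** *Let $\rho=\rho_V$ or $\rho=\rho_E$. Consider a Markov market with $\mathbf P(N_t\le\varepsilon)>0$ for all $0<t\le T$ and $\varepsilon>0$. Then no scaled control other than $\nu^0$ solves (3.1). In particular, if $\nu^0$ is not feasible, every feasible scaled control is strictly improved by some feasible control.*

The hypothesis holds if $\theta$ is deterministic and bounded with $\int_0^t|\theta_u|^2du>0$ for $t>0$. The theorem does not conflict with those of [11], which compare deterministic controls only.

Both limits have the same natural replacement.

**Corollary 3.5.** *We have $\rho_G\le\rho_E\le\rho_V$, so a bound on the geometric ES enforces the same bound on ES and VaR. For $\rho=\rho_G$, problem (3.1) has a unique solution in every Markov market, and it is scaled. Every log-consistent downside functional $\rho\le\rho_V$ satisfies $\rho(X)\le\rho_G(X)$ whenever $\ln X$ is integrable.*

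For some parameters the solution is explicit. Payoffs of this kind arise for the terminal problem in [16].

**Example 3.6.** Let $\theta$ be deterministic with $\int_0^T|\theta_t|^2dt>0$. Suppose that $\gamma>0$ satisfies $|\theta_t|^2(\omega(t)+\gamma)\le2$ on $[0,T]$. Put $\eta=\min\{\gamma,(n^*/N_T-1)_+\}$, where $n^*$ is chosen so that $\mathbf E\eta=\alpha\gamma$. Define
$$
v_t=\frac1{\omega(t)+\mathbf E(\eta\mid\mathcal F_t)},\qquad
y_t=\Big(1-v_t\,\mathbf E\big((1+\eta)\mathbf 1_{\{0<\eta<\gamma\}}\mid\mathcal F_t\big)\Big)\theta_t .
$$
This control solves (3.1) for $\rho=\rho_G$ and $\zeta=1-\rho_G((1+\eta)N_T)/(T+1+\alpha\gamma)$.

### 3.3 Conclusion

Whether a limit makes an adaptive logarithmic investor scale down in all Markov markets is decided by one property of the functional: aversion to mean-preserving spreads of log-wealth. Aversion to spreads of wealth itself, which ES has, is not enough. Apart from a sure floor, a regulator who wants the scaling rule must give up cash additivity. We make no claim about markets outside Definition 2.1.

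## 4 Auxiliary results and proofs

Let $e_t=\theta_t/|\theta_t|$, with a fixed unit vector where $\theta_t=0$. Then $B=\int e'dW$ is a Brownian motion, and $\xi=\ln N$ is the unique strong solution of
$$
d\xi_t=\tfrac12\vartheta(t,\xi_t)^2dt+\vartheta(t,\xi_t)\,dB_t.\tag{4.1}
$$
Let $(\mathcal F^B_t)$ be the augmented filtration of $B$, and let $P_{t,s}$ be the transition operators of $N$. Denote by $\mathcal H$ the convex cone of bounded functions $h:(0,\infty)\to(0,\infty)$ such that $h(n)$ is nonincreasing and $nh(n)$ is nondecreasing. The following lemma is proved in A.1.

**Lemma 4.1.** *Let $0\le t<s\le T$.*

*(a) $P_{t,s}$ maps $\mathcal H$ into $\mathcal H$.*

*(b) Let $\Lambda$ be $\mathcal F_t^B$-measurable, and let $h(\lambda,n)$ be bounded, Borel and nonincreasing in $n$. Then $m_u=\mathbf E(h(\Lambda,N_s)\mid\mathcal F_u)$ satisfies $dm_u=H_u\,dB_u$ on $[t,s]$, with $H\le0$. If $h(\Lambda,\cdot)\in\mathcal H$ a.s., then also $H\ge-m|\theta|$.*

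### 4.1 Results and proofs of Section 3.1

We first solve a problem with penalties at finitely many dates.

**Proposition 4.2.** *Let $0=t_0<t_1<\dots<t_l=T$ and $u_1,\dots,u_l\in\mathcal U$. Then*
$$
\Psi(\nu)=J(\nu)+\sum_{i=1}^l\mathbf Eu_i(\ln X^\nu_{t_i})
$$
*attains its maximum over $\mathcal V$ at a scaled control.*

**Proof.** *Step 1: an invariant class.* Let $\mathcal K$ be the class of functions $K(\lambda,n)$ on $(0,\infty)^2$ that are continuous and strictly decreasing in $\lambda$, satisfy $1\le\lambda K\le C$ for some constant $C$, and have $K(\lambda,\cdot)\in\mathcal H$ for every $\lambda$.

Let $L(\cdot,n)$ be the inverse of $K(\cdot,n)$. We have $K(\lambda,n)\ge k$ if and only if $L(k,n)\ge\lambda$. Therefore $K\in\mathcal K$ is equivalent to the following three properties:

- $L$ is continuous and strictly decreasing in $k$, with $1\le kL\le C$;
- $L(k,n)$ is nonincreasing in $n$ for every $k$;
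- $L(z/n,n)$ is nondecreasing in $n$ for every $z$.

For $u\in\mathcal U$ put
$$
L^u(k,n)=L(k,n)+\frac{u'(\ln(kn))}{k}.
$$
Since $u'$ is nonnegative, bounded and nonincreasing, the added term is nonincreasing in both $k$ and $n$. At $k=z/n$ it equals $n\,u'(\ln z)/z$, which is nondecreasing in $n$. So $L^u$ has the three properties. Its inverse $K^u$ lies in $\mathcal K$, and $K^u\ge K$.

Starting from $\bar K_l=1/\lambda$, define backwards
$$
K_i=\bar K_i^{\,u_i},\qquad
\bar K_{i-1}(\lambda,\cdot)=\frac{t_i-t_{i-1}}\lambda+P_{t_{i-1},t_i}K_i(\lambda,\cdot).
$$
By Lemma 4.1(a) all these functions lie in $\mathcal K$. By induction, $\lambda K_i\ge\lambda\bar K_i\ge\omega(t_i)$.

*Step 2: the control.* Choose $\lambda_0$ with $\bar K_0(\lambda_0,1)=x$. Given $\lambda_{i-1}$, put
$$
k_t=\frac{t_i-t}{\lambda_{i-1}}+\mathbf E\big(K_i(\lambda_{i-1},N_{t_i})\mid\mathcal F_t\big),\qquad t_{i-1}\le t\le t_i,
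$$
and define $\lambda_i$ by $\bar K_i(\lambda_i,N_{t_i})=k_{t_i}$. Then $k$ is continuous, $k_0=x$, and
$$
\lambda_{i-1}-\lambda_i=\frac{u_i'(\ln(k_{t_i}N_{t_i}))}{k_{t_i}},\qquad\lambda_l=\frac1{k_T}.\tag{4.2}
$$
Each $\lambda_i$ is $\mathcal F^B_{t_i}$-measurable. It is bounded and bounded away from zero, because $\lambda_{i-1}\ge\lambda_i\ge1/k_{t_i}\ge\lambda_{i-1}/C$.

Lemma 4.1(b) gives $dk_t=-\lambda_{i-1}^{-1}dt+H_t\,dB_t$ with $-k_t|\theta_t|\le H_t\le0$. By (2.1), $X=kN$ is therefore the wealth of a control $\nu$ with $y=f\theta$, $0\le f\le1$, and $v_t=1/(\lambda_{i-1}k_t)$. The process $\lambda_{i-1}k_t$ is bounded and at least $\omega(t)$. Hence $\nu$ is scaled.

*Step 3: optimality.* Let $\tilde\nu\in\mathcal V$, and put $\delta_i=\tilde k_{t_i}-k_{t_i}$. The functions $\ln k$ and $u_i(\ln(kn))$ are concave in $k$. Their tangent inequalities and (4.2) give
$$
\Psi(\tilde\nu)-\Psi(\nu)\le\mathbf E\Big[\sum_{i=1}^l\lambda_{i-1}\int_{t_{i-1}}^{t_i}(\tilde v_t\tilde k_t-v_tk_t)\,dt+\sum_{i=1}^l(\lambda_{i-1}-\lambda_i)\delta_i+\lambda_l\delta_l\Big].
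$$
Since $\delta_0=0$, summation by parts turns the right side into
$$
\sum_{i=1}^l\mathbf E\,\lambda_{i-1}\big[(\tilde M_{t_i}-\tilde M_{t_{i-1}})-(M_{t_i}-M_{t_{i-1}})\big].
$$
This is nonpositive, because $\tilde M$ is a supermartingale and $M$ is a martingale. ∎

Let $\mathcal S$ be the set of progressively measurable pairs $s=(f,g)$ with values in $[0,1]^2$. It is convex and weakly compact in $L^2(dt\otimes\mathbf P)$. For $s\in\mathcal S$ put
$$
\ln X^s_t=\ln x+\int_0^t\Big(\big(f_u-\tfrac12f_u^2\big)|\theta_u|^2-\frac{g_u}{\omega(u)}\Big)du+\int_0^tf_u\theta_u'\,dW_u .
$$
This expression is concave in $s$ and norm continuous as a map into $L^2$. So $s\mapsto\mathbf Eu(\ln X^s_t)$ is concave and norm continuous for $u\in\mathcal U$.

The function $J:\mathcal S\to[-\infty,\infty)$ given by (2.2) is concave, and it is norm upper semicontinuous by Fatou's lemma. By concavity, all these functions are weakly upper semicontinuous. The elements of $\mathcal S$ with $J>-\infty$ give exactly the scaled controls.

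**Proof of Theorem 3.2.** Take finitely many pairs $(t_j,u_j)\in(0,T]\times\mathcal U$, $j=1,\dots,l$, and set
$$
F_0(s)=J(s)-J(\nu),\qquad F_j(s)=\mathbf Eu_j(\ln X^s_{t_j})-\mathbf Eu_j(\ln X^\nu_{t_j}).
$$
Let $\mathcal C$ be the set of $z\in\mathbb R^{l+1}$ for which some $s\in\mathcal S$ has $z_j\le F_j(s)$ for all $j$. It is nonempty and convex. It is closed by weak compactness and semicontinuity.

Suppose that $0\notin\mathcal C$. Separation gives $p\in\mathbb R^{l+1}$ with $\sup_{z\in\mathcal C}p'z<0$. Since $\mathcal C$ is closed under lowering coordinates, $p\ge0$. Since $F_0$ is bounded above, we may increase $p_0$ slightly and assume $p_0>0$. Apply Proposition 4.2 to the functions $p_ju_j/p_0$, adding those with equal dates. It yields a scaled $s$ with $\sum_jp_jF_j(s)\ge0$, a contradiction.

So every finite family of the weakly closed sets $\{F_j\ge0\}$ has a common point. By compactness, one $s\in\mathcal S$ satisfies $F_0\ge0$ and the inequalities for all pairs $(t,u)$. It defines $\hat\nu$.

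If $\nu$ is not scaled, then $\hat\nu\ne\nu$. The midpoint $\bar\nu=(\nu+\hat\nu)/2$ is admissible, and $J(\bar\nu)>J(\nu)$ by strict concavity. Also
$$
\ln X_t^{\bar\nu}\ge\tfrac12\big(\ln X_t^\nu+\ln X_t^{\hat\nu}\big),
$$
so $X_t^{\bar\nu}\succeq X_t^\nu$ for all $t$. Now apply the first part to $\bar\nu$. ∎

**Proof of Theorem 3.1, (i) ⇒ (ii) ⇒ (iii) and uniqueness.** Assume (i). If $\nu$ is feasible, so is the control $\hat\nu$ of Theorem 3.2. Hence every solution is scaled, and there is a maximizing sequence of feasible $s_n\in\mathcal S$. We may assume that $s_n\to s$ weakly. Then $J(s)\ge\lim J(s_n)$, and it remains to show that $s$ is feasible.

Fix $t$. Both $X_t^{s_n}$ and $\ln X_t^{s_n}$ are bounded in $L^2$. So a subsequence of $X_t^{s_n}$ converges in law to some $Y>0$ with integrable logarithm, and $\rho(Y)\ge(1-\zeta)x$ by (A3). Along this subsequence, for $u\in\mathcal U$,
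$$
\mathbf Eu(\ln X_t^s)\ge\lim\mathbf Eu(\ln X_t^{s_n})=\mathbf Eu(\ln Y).
$$
Thus $X_t^s\succeq Y$, and (i) gives $\rho(X^s_t)\ge(1-\zeta)x$. This proves (ii), which clearly implies (iii).

For uniqueness, average the wealth processes and the consumption flows $vX$ of two solutions. Under the extra hypothesis the result comes from a feasible control. By strict concavity of the logarithm, the two solutions have the same consumption flow and the same terminal wealth. Their martingales $M$ then coincide, and so do their wealth processes and controls. ∎

For the converse we construct test markets with $d=1$ and $T>1$. Let $\mathcal G$ be the convex set of bounded $C^2$ functions $\phi:\mathbb R\to\mathbb R$ such that $0<\phi'\le C$ and $|\phi''|\le C\phi'$ for some $C$. For $\phi\in\mathcal G$ put
$$
F(t,w)=\mathbf Ee^{-\phi(w+W_1-W_t)}\quad(t\le1),\qquad\lambda=F(0,0).
$$
Let $\theta_t=-\partial_w\ln F(t,W_t)$ for $t<1$, and $\theta_t=0$ for $t\ge1$. Then $0\le\theta\le C$, and Itô's formula gives $\lambda/N_t=F(t\wedge1,W_{t\wedge1})$. In particular,
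$$
N_t/\lambda\ge e^{\inf\phi}\ \text{ for all }t,\qquad N_t/\lambda=e^{\phi(W_1)}\ \text{ for }t\ge1.\tag{4.3}
$$
The next lemma is proved in A.2.

**Lemma 4.3.** *(a) Every test market is Markov.*

*(b) A downside functional is log-consistent if the implication in Definition 2.4 holds for all pairs of variables of the form $e^{\phi(W_1)}$, $\phi\in\mathcal G$.*

Let $\ell(z)=z-1-\ln z$, so that $\ell\ge0$ and $z\le2\ell(z)+2$. Define
$$
D(\phi)=\inf\mathbf E\,\ell\big(Ye^{-\phi(W_1)}\big),\tag{4.4}
$$
where $Y$ ranges over the positive nondecreasing functions of $W_1$ with $\rho(Y)\ge1$. Taking $Y=1$ shows that $D(\phi)<\infty$.

Let $\Phi$ be the standard normal distribution function. For any pair $(Y,G)$ with $G$ standard normal and $\rho(Y)\ge1$,
$$
\mathbf E\,\ell\big(Ye^{-\phi(G)}\big)\ge D(\phi),\quad\text{and equality implies }Y=q_Y(\Phi(G))\text{ a.s.}\tag{4.5}
$$
Indeed, if the left side is finite, $Y$ and $\ln Y$ are integrable, and only the term $\mathbf EYe^{-\phi(G)}$ depends on the coupling. By Hoeffding's covariance formula this term is minimal exactly for the countermonotone coupling, and $e^{-\phi}$ is strictly decreasing.

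**Proposition 4.4.** *Assume (iii). For every $\phi\in\mathcal G$ the infimum (4.4) is attained at $Y=h(W_1)e^{\phi(W_1)}$, where $h\ge1$ is nonincreasing.*

**Proof.** *Step 1: reduction of (3.1) to (4.4).* Take a minimizing sequence $Y_j$ and put $Z_j=Y_je^{-\phi(W_1)}$. The means $\mathbf EZ_j$ are bounded, so we may assume that they converge to some $a$. In the test market choose
$$
T=1+2e^{-\inf\phi},\qquad x=(T+a)/\lambda,\qquad\zeta=1-1/x .
$$
By (4.3) at $t=0$ we have $x>1$, so $0<\zeta<1$. The constraint reads $\rho(X_t)\ge1$.

Using $\ln z=z-1-\ell(z)$, we get for every $\nu\in\mathcal V$
$$
J(\nu)=A-\lambda(x-\mathbf EM_T)-\mathbf E\int_0^T\ell(\lambda v_tk_t)\,dt-\mathbf E\,\ell\big(X_Te^{-\phi(W_1)}\big),\tag{4.6}
$$
where $A$ does not depend on $\nu$. By (4.5), feasible controls have $J\le A-D(\phi)$.

To approach this value, put $\kappa_j=(\lambda x-\mathbf EZ_j)/T$, which tends to $1$. For $j$ so large that $\kappa_j\ge1/2$, define
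$$
\lambda k_t=\kappa_j(T-t)+\mathbf E(Z_j\mid\mathcal F_t),\qquad\lambda v_tk_t=\kappa_j .
$$
By martingale representation and (2.1), this gives an admissible control with $X_0=x$ and $X_T=Y_j$. By (4.3), $X_t\ge1$ for $t\le1$ and $X_t\ge Y_j$ for $t\ge1$. So the control is feasible at all dates. Its utility is $A-T\ell(\kappa_j)-\mathbf E\ell(Z_j)$. Hence the supremum in (3.1) equals $A-D(\phi)$.

*Step 2: a minimizer.* By (iii), the supremum is approached by feasible controls $\nu^n$ with $|y^n|\le\theta$. From (4.5) and (4.6),
$$
\mathbf E\int_0^T\ell(\lambda v^n_tk^n_t)\,dt\to0,\qquad
\mathbf E\,\ell\big(X^n_Te^{-\phi(W_1)}\big)\to D(\phi).\tag{4.7}
$$
The variables $X_T^n$ are bounded in $L^2$, and by (4.7) their logarithms are bounded in $L^1$. Along a subsequence, $(X^n_T,W_1)$ therefore converges in law to a pair $(Y,G)$ with $Y>0$.

Property (A3) gives $\rho(Y)\ge1$, and Fatou's lemma gives equality in (4.5). So $Y^*=q_Y(\Phi(W_1))$ is a minimizer. The function $(z,w)\mapsto|z-q_Y(\Phi(w))|\wedge1$ vanishes and is continuous almost everywhere for the limit law. Hence $X_T^n\to Y^*$ in probability.

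Put $h=(q_Y\circ\Phi)e^{-\phi}$. Comparing $Y^*$ with the competitor $Y^*\vee e^{\phi(W_1)}$ shows that $h\ge1$ a.e.

*Step 3: monotonicity.* For every $\varepsilon>0$ there is $C_\varepsilon$ with $|z-1|\le\varepsilon+C_\varepsilon\ell(z)$. So (4.7) implies $\lambda v^nk^n\to1$ in $L^1(dt\otimes\mathbf P)$, and
$$
\lambda M^n_T\to T+h(W_1)\quad\text{in probability.}
$$
The sequence is bounded in $L^2$, so it also converges weakly in $L^2$.

The integrand of $M^n_T$ with respect to $W$ is $k^n(y^n-\theta)\le0$. The square integrable variables with nonpositive integrand form a closed convex set, which is weakly closed. Thus $h(W_1)$ has a nonpositive integrand.

For $0<t<1$ this integrand is $h_t'(W_t)$, where $h_t(w)=\mathbf Eh(w+W_1-W_t)$ is smooth in $(t,w)$. Hence every $h_t$ is nonincreasing. As $t\uparrow1$, $h_t\to h$ at all continuity points of $h$, that is, outside a countable set. So $h$ has a nonincreasing version. ∎

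**Proof of Theorem 3.1, (iii) ⇒ (i).** Let $\phi_0,\phi_1\in\mathcal G$ satisfy $e^{\phi_1(W_1)}\succeq e^{\phi_0(W_1)}$. After adding a common constant we may assume $\rho(e^{\phi_0(W_1)})=1$. By Lemma 4.3(b) it suffices to show that $\rho(e^{\phi_1(W_1)})\ge1$.

Put $\phi_s=(1-s)\phi_0+s\phi_1$ and $\Delta=(\phi_1-\phi_0)(W_1)$. Let $Z_s$ be the variable $h(W_1)$ that Proposition 4.4 provides for $\phi_s$. The competitor $e^{\phi_0(W_1)}$ shows that $D(\phi_0)=0$ and that $D(\phi_s)$ is bounded on $[0,1]$. Hence $\mathbf EZ_s$ is bounded as well.

By (2.3), $\mathbf E\Delta\mathbf 1_{\{W_1\le w\}}\ge0$ for all $w\le\infty$. Since $Z_s-1$ is a nonnegative nonincreasing function of $W_1$,
$$
\mathbf E(Z_s-1)\Delta=\int_0^\infty\mathbf E\Delta\mathbf 1_{\{Z_s-1>a\}}\,da\ge0 .
$$
Now use the minimizer for $\phi_s$ as a competitor for $\phi_{s+\varepsilon}$. We have
$$
\ell(ze^{-a})-\ell(z)=-a(z-1)+z(e^{-a}-1+a),
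$$
and $\Delta$ is bounded. Therefore, for $0\le s<s+\varepsilon\le1$,
$$
D(\phi_{s+\varepsilon})\le\mathbf E\ell(Z_se^{-\varepsilon\Delta})
\le D(\phi_s)-\varepsilon\,\mathbf E(Z_s-1)\Delta+C\varepsilon^2
\le D(\phi_s)+C\varepsilon^2,
$$
with $C$ independent of $s$ and $\varepsilon$. Summing over a grid of mesh $1/n$ gives $D(\phi_1)\le C/n$ for all $n$. So $D(\phi_1)=0$ and $Z_1=1$. The minimizer for $\phi_1$ is thus $e^{\phi_1(W_1)}$ itself, and $\rho(e^{\phi_1(W_1)})\ge1$. ∎

**Proof of Corollary 3.3.** Dividing (2.3) by $p$ and letting $p\downarrow0$ shows that the essential infimum is log-consistent.

Conversely, let $\rho$ be log-consistent and cash additive. If $\ln Y$ is integrable, the constant $\exp\mathbf E\ln Y$ dominates $Y$, so $\rho(Y)\le\exp\mathbf E\ln Y$. Let $X\le n$ and $m>\operatorname{ess\,inf}X$, and put $p=\mathbf P(X\le m)>0$. For $\delta>0$,
$$
\rho(X)\le m+\rho\big(\delta+n\mathbf 1_{\{X>m\}}\big)\le m+\delta^p(n+\delta)^{1-p}.
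$$
Letting $\delta\downarrow0$ and then $m\downarrow\operatorname{ess\,inf}X$ gives $\rho(X)\le\operatorname{ess\,inf}X$. By (A2) this extends to unbounded $X$. The reverse inequality follows from (A1). ∎

### 4.2 Results and proofs of Section 3.2

Define the pricing measure by $d\mathbf Q=N_T^{-1}d\mathbf P$.

**Proof of Theorem 3.4.** Take $x=1$ and $b=1-\zeta$. Let $\nu\ne\nu^0$ be scaled and feasible, with wealth $X$ and consumption flow $c=vX$. Let $c^0$ be the consumption flow of $\nu^0$, and put $\Gamma=J(\nu^0)-J(\nu)>0$. We improve $\nu$ by selling part of its wealth on the event of an early crash.

*Step 1: the crash event.* As $t\downarrow0$ we have $X_t\to1$ in $L^1$, so $\rho(X_t)\to1$. Fix $\delta\in(0,T)$ and $\beta\in(0,1)$ so small that
$$
(1-\beta)\rho(X_t)\ge b\ \text{ for }t\le\delta,\qquad
\beta\,(T+1+\Gamma/2)+(T+1)\ln(1-\beta)>0.\tag{4.8}
$$
Put $A=\{N_\delta\le\varepsilon\}$ and $\pi=\mathbf Ek_\delta\mathbf 1_A$. Then $\pi>0$, and $\pi\to0$ as $\varepsilon\downarrow0$.

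By (2.1) and Lemma 4.1(b), both $k_\delta\exp(\int_0^\delta v_t\,dt)$ and $\mathbf 1_A$ have nonpositive integrands with respect to $B$. Their covariance is therefore nonnegative. The first variable has mean one, and $\exp(\int_0^\delta v_t\,dt)\le(T+1)/\omega(\delta)$. Hence
$$
\omega(\delta)\mathbf P(A)\le(T+1)\pi.\tag{4.9}
$$
With $C=\exp(T\sup\vartheta^2)$ we also have
$$
\mathbf EX_t\mathbf 1_A\le C\,\mathbf EX_\delta\mathbf 1_A\le C\varepsilon\pi,\qquad t\ge\delta.\tag{4.10}
$$

*Step 2: the new control.* Let $\Pi$ be the wealth process that replicates $X_\delta\mathbf 1_A$ at time $\delta$ without consumption and then follows $\nu$ on $A$. It satisfies $\Pi_0=\pi$ and $0\le\Pi\le X$.

Let $A'\in\mathcal F_\delta$ and $p=\mathbf Q(A')$. Let $\Xi$ replicate $b\mathbf 1_{A'}$ at time $\delta$ and then stay in the bond. For ES we take $A'=\emptyset$. For VaR we take $p=4C\varepsilon\pi/(\alpha b)$, and choose $A'$ in Step 4. Put $a=\beta\pi/2-bp$. Then $a/\pi\to\beta/2$, so $0<a<1$ for small $\varepsilon$. Define
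$$
\tilde X=(1+a)X-\beta\Pi+\tfrac12\beta\pi X^0+\Xi .
$$
This wealth process starts at $1$ and finances the consumption flow
$$
\tilde c_t=\big(1+a-\beta\mathbf 1_A\mathbf 1_{\{t>\delta\}}\big)c_t+\tfrac12\beta\pi c^0_t .
$$
Since $\tilde X\ge(1-\beta)X$ and $\tilde c\ge(1-\beta)c$, it comes from an admissible control $\tilde\nu$. By (4.8) the constraint holds on $[0,\delta]$.

*Step 3: utility.* We have
$$
\frac{\tilde c_t}{c_t}\ge\big(1-\beta\mathbf 1_A\mathbf 1_{\{t>\delta\}}\big)\Big(1+a+\frac{\beta\pi}2\,\frac{c^0_t}{c_t}\Big),
$$
and the analogous bound holds for $\tilde X_T/X_T$. By (4.9) and Fatou's lemma,
$$
\liminf_{\varepsilon\downarrow0}\frac{J(\tilde\nu)-J(\nu)}\pi
\ge(T+1)\ln(1-\beta)+\frac\beta2\Big(T+1+\mathbf E\int_0^T\frac{c_t^0}{c_t}\,dt+\mathbf E\frac{X_T^0}{X_T}\Big).
$$
Since $z\ge1+\ln z$, the two expectations sum to at least $T+1+\Gamma$. So the right side is positive by (4.8).

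*Step 4: the constraint for $t\ge\delta$.* The functional $\rho_E$ is $1/\alpha$-Lipschitz in $L^1$. For ES, (4.10) therefore gives
$$
\rho_E(\tilde X_t)\ge(1+\beta\pi/2)\,b-\beta C\varepsilon\pi/\alpha\ge b
$$
for small $\varepsilon$.

For VaR choose a continuous $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $(0,b/(1+a)]$ and $0$ on $[b,\infty)$. Feasibility of $\nu$ gives $\mathbf E\chi(X_t)\le\alpha$. The map $t\mapsto\chi(X_t)$ is continuous into $L^1$. So there are finitely many dates $t_j$ such that every $\chi(X_t)$ lies within $p\alpha/2$ of some $\chi(X_{t_j})$.

Since $\mathcal F_\delta$ is atomless, Lyapunov's convexity theorem provides $A'\in\mathcal F_\delta$ with
$$
\mathbf Q(A')=p,\qquad\mathbf E\chi(X_{t_j})\mathbf 1_{A'}=p\,\mathbf E\chi(X_{t_j})\ \text{ for all }j .
$$
The event $\{\tilde X_t<b\}$ is disjoint from $A'$. On this event either $\chi(X_t)=1$, or $A$ occurs and $X_t\ge b/2$. By (4.10) and Markov's inequality,
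$$
\mathbf P(\tilde X_t<b)\le(1-p)\alpha+\frac{p\alpha}2+\frac{2C\varepsilon\pi}b=\alpha .
$$
In both cases $\tilde\nu$ is feasible and strictly better than $\nu$ for small $\varepsilon$. ∎

**Proof of Corollary 3.5.** The first inequalities follow from Jensen's inequality and the monotonicity of $q_X$. By (2.3), $\rho_G$ is log-consistent. The mean of the lower $\alpha$-tail is a monotone concave functional, and $\ln\frac{X+Y}2\ge\frac12(\ln X+\ln Y)$. So the uniqueness condition of Theorem 3.1 holds.

Let $\rho\le\rho_V$ be log-consistent, and let $\alpha<\alpha'<1$. Obtain $Y$ from $X$ by replacing $q_X$ on $(0,\alpha')$ with its geometric mean over that interval. Then $Y\succeq X$, and
$$
\rho(X)\le\rho(Y)\le\rho_V(Y)=\exp\Big(\frac1{\alpha'}\int_0^{\alpha'}\ln q_X(p)\,dp\Big).
$$
Let $\alpha'\downarrow\alpha$. This is the classical argument that ES is the least law-invariant convex majorant of VaR [10], applied to logarithms. ∎

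**Verification of Example 3.6.** Put $\lambda=(T+1+\alpha\gamma)/x$ and $\lambda k_t=\omega(t)+\mathbf E(\eta\mid\mathcal F_t)$. By Itô's formula and (2.1), $X=kN$ is the wealth of the stated control $\nu$. It satisfies $\lambda vk=1$ and $\lambda k_T=1+\eta$.

The drift of $\ln X$ is at most $|\theta_t|^2/2-1/(\omega(t)+\gamma)\le0$. Hence $X_t\succeq X_T$ for all $t$. Since $\rho_G(X_T)=(1-\zeta)x$, the control is feasible. Also $0<\zeta<1$, because $0<\rho_G(X_T)<\exp\mathbf E\ln X_T\le x$.

For $\tilde\nu\in\mathcal V$, the tangent inequality for the logarithm gives
$$
J(\tilde\nu)+\mathbf E\eta\ln\tilde X_T-J(\nu)-\mathbf E\eta\ln X_T\le\lambda\,\mathbf E(\tilde M_T-M_T)\le0 .
$$
Since $0\le\eta\le\gamma$ and $\mathbf E\eta=\alpha\gamma$, we have $\mathbf E\eta\ln\tilde X_T\ge\alpha\gamma\ln\rho_G(\tilde X_T)$. Equality holds for $X_T$, because $\eta=\gamma$ on $\{X_T<n^*/\lambda\}$ and $\eta=0$ on $\{X_T>n^*/\lambda\}$. So $J(\tilde\nu)\le J(\nu)$ for every feasible $\tilde\nu$. ∎

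## Appendix

### A.1 Proof of Lemma 4.1

We use the comparison theorem for one-dimensional equations with Lipschitz coefficients: raising the initial value, or adding a nonnegative adapted drift, raises the solution. It follows by applying Itô's formula and Gronwall's lemma to the squared positive part of the difference.

Under $\mathbf Q$ the process $B^{\mathbf Q}=B+\int|\theta|\,dt$ is a Brownian motion, and $d\xi=-\frac12\vartheta^2dt+\vartheta\,dB^{\mathbf Q}$. Let $Q_{t,s}$ be the corresponding transition operators of $N$.

(a) By comparison, $P_{t,s}$ and $Q_{t,s}$ preserve monotonicity. By Girsanov's theorem, $nP_{t,s}h(n)=Q_{t,s}\bar h(n)$, where $\bar h(n)=nh(n)$. This proves (a).

(b) The variable $h(\Lambda,N_s)$ is $\mathcal F_s^B$-measurable, so $dm=H\,dB$ by martingale representation. Let $\psi\ge0$ be bounded, progressively measurable and zero outside $[t,s]$. For $\varepsilon>0$ let $\mathbf P^\varepsilon$ have as its density the stochastic exponential of $\varepsilon\int\psi\,dB$.

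Under $\mathbf P^\varepsilon$ the law of $(\Lambda,\xi_t)$ is unchanged. On $[t,s]$ the process $\xi$ solves (4.1) with a new Brownian motion and the additional drift $\varepsilon\psi|\theta|\ge0$. Comparison and uniqueness in law give
$$
\mathbf E^\varepsilon h(\Lambda,N_s)\le\mathbf Eh(\Lambda,N_s).
$$
Differentiating at $\varepsilon=0$, we obtain $\mathbf E\int_t^sH_u\psi_u\,du\le0$. As $\psi$ is arbitrary, $H\le0$.

Finally, $Nm$ is a square integrable $\mathbf Q$-martingale with
$$
d(Nm)=N\,(H+m|\theta|)\,dB^{\mathbf Q}.
$$
If $h(\Lambda,\cdot)\in\mathcal H$, its terminal value is nondecreasing in $N_s$. The same argument under $\mathbf Q$ then gives $H+m|\theta|\ge0$. ∎

### A.2 Proof of Lemma 4.3

(a) Put $\psi=\ln(\lambda/F)$. For $t<1$ we have $\ln N_t=\psi(t,W_t)$ and $\theta_t=\psi_w(t,W_t)$, with $0<\psi_w\le C$. Since $|(e^{-\phi})''|\le-2C(e^{-\phi})'$, we have $|F_{ww}|\le2C|F_w|$. Hence
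$$
\Big|\frac{\psi_{ww}}{\psi_w}\Big|=\Big|\frac{F_{ww}}{F_w}-\frac{F_w}F\Big|\le3C .
$$
So $\vartheta(t,\cdot)=\psi_w(t,\psi(t,\cdot)^{-1})$ is $3C$-Lipschitz on the interval $(\ln\lambda+\inf\phi,\ \ln\lambda+\sup\phi)$. Extend it by its limits at the endpoints, and put $\vartheta=0$ for $t\ge1$.

(b) Let $X\succeq Y$. Then $X\wedge n\succeq Y\wedge n$. By (A2) we may therefore assume that $a=\ln q_X$ and $b=\ln q_Y$ are bounded above by a constant $K$.

Call a function on $(0,1)$ *regular* if it is smooth, nondecreasing, at most $K$, and constant near each endpoint. Every integrable nondecreasing $g\le K$ has regular majorants arbitrarily close to it in $L^1$. To see this, extend $g$ by $K$ on $[1,\infty)$, and mollify $p\mapsto g((p\vee2\varepsilon)+2\varepsilon)$ with a kernel supported in $[-\varepsilon,\varepsilon]$.

Write $I_g(p)=\int_0^pg$. Choose regular $b_n\ge b$ with $b_n\to b$ in $L^1$. Since $I_a\ge I_b$, the convex functions $\max(I_a,I_{b_n})$ converge uniformly to $I_a$. Their right derivatives $\tilde a_n$ are at most $K$ and converge to $a$ a.e. Choose regular $a_n\ge\tilde a_n$ with $\|a_n-\tilde a_n\|_{L^1}\le1/n$. Then $I_{a_n}\ge I_{b_n}$, and $a_n\to a$ in measure.

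The functions
$$
\phi_{1,n}(w)=a_n(\Phi(w))+\frac1{n(1+e^{-w})},\qquad
\phi_{0,n}(w)=b_n(\Phi(w))+\frac1{n(1+e^{-w})}
$$
belong to $\mathcal G$, because their first terms have compactly supported derivatives. By (2.3), $e^{\phi_{1,n}(W_1)}\succeq e^{\phi_{0,n}(W_1)}$. The hypothesis and (A1) give
$$
\rho\big(e^{\phi_{1,n}(W_1)}\big)\ge\rho\big(e^{\phi_{0,n}(W_1)}\big)\ge\rho(Y).
$$
The variables on the left are uniformly bounded and converge in law to $X$. By (A3), $\rho(X)\ge\rho(Y)$. ∎
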